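\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Pd}{\mathsf{P}}
\newcommand{\rms}{\mathrm{rms}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Hamiltonian certification and changepoint detection\\ with no trusted operations}
\author{Claude}
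\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum device that checks its own calibration must use controls that may have drifted along with its Hamiltonian. Flammia et al.\ reduced the trusted controls to single-qubit preparations and measurements. We show that none need be trusted. We assume that the register has dimension $2^n$, that its Hamiltonian has norm at most $M$, and that each operation depends only on its own command. Preparations, gates and measurements are otherwise arbitrary and need not respect any tensor product structure. For every target Hamiltonian with terms of weight at most $k$, we certify the Hamiltonian and the controls together, to precision $\epsilon$ and up to unobservable symmetries, in $O(M^2\log^2 k\,\ln(1/\delta)/\epsilon^2)$ experiments with failure probability $\delta$. A working device needs only single-qubit operations and one short evolution per experiment. For local targets the cost does not depend on $n$, and the evolution time matches the lower bound for an experimenter with a perfect quantum computer. For all other targets the overhead is $O(\log^2 n)$. The same test detects changepoints when every component drifts. The main ingredient is a self-testing theorem for the single-qubit operations of one device, with linear robustness and no dependence on $n$.
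\end{abstract}

\section{Introduction}

Calibration is circular. To test one part of a quantum device we prepare states, apply gates and measure, and these operations need calibration too. Flammia, Khitrin, Ma, Sikora, Tong and Zheng~\cite{FKM} made this concern the basis of \emph{autonomous} Hamiltonian certification. Their protocols use no ancillas, entangling gates or reference device. They still rely on accurate single-qubit operations, and they leave state preparation and measurement (SPAM) errors as an open issue. If those operations drift, a passing test no longer says that the Hamiltonian is correct.

We ask whether the circle can be closed: can a many-qubit device certify itself efficiently when \emph{none} of its operations is trusted? Some assumption is needed, since a large enough classical computer can imitate any device. We show that a known register size is enough, and that giving up trust costs almost nothing.

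There are three obstacles. First, nothing says that commands addressed to different qubits act on different subsystems. We recover the qubits all at once, by counting dimensions of representations of $SU(2)^n$. Second, the measurement that checks an evolved state depends on the input, so a faulty readout could be wrong exactly where it matters. We hide the measurement behind a random layer of gates. Third, single-qubit experiments cannot tell a qubit from its mirror image, which leaves $2^n$ possibilities. We use the interactions of the target Hamiltonian to rule these out.

\subsection{Main results}

Let $d=2^n$ and $G=SU(2)^n$. A list of Bloch vectors $u\in\Omega=(\mathbb S^2)^n$ labels a product state $\ket u$, and $G$ acts on both $\mathbb C^d$ and $\Omega$. For $S\subseteq[n]$, the list $u^S$ is $u$ with the vectors in $S$ negated. Expectations over $u$, $g\in G$ and orders $\pi$ of the qubits are uniform. We write $\tau$ for the normalized trace, $\langle A,B\rangle=\tau(A^\dagger B)$, and $\|\cdot\|_F$ for the associated norm. The target is a known traceless Hamiltonian
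\[
H_0=\sum_P\mu_PP,\qquad \|H_0\|\le M,
\]
whose Pauli terms have weight $|P|\le k$, where $k\geq2$. We put $\ell=\lceil\log_2k\rceil$. The choice $k=n$ covers all targets.

\begin{definition}[Untrusted device]\label{def:device}
A device $\D$ on $\mathbb C^d$ consists of the following, measurable in their labels.
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item An arbitrary state $\rho(u)$, produced on the command ``prepare $\ket u$''.
\item An arbitrary traceless Hamiltonian $H$ with $\|H\|\le M$.
\item An arbitrary channel $\G_g$, applied on the command ``apply $g$''.
\item A readout, which takes the register and answers one question about each qubit in turn. A question names a qubit and an unoriented axis, and the answer is an end of that axis. The readout may be any quantum process, with unlimited workspace.
\end{enumerate}
\end{definition}

A readout transcript is determined by the order $\pi$ and the answers $v\in\Omega$. On a state $\sigma$ it therefore has probability $\Tr[E_\pi(v)\sigma]$ for some $E_\pi(v)\ge0$. If each axis is a function of the earlier answers, we call the set $\mathcal T$ of $2^n$ possible answer lists an \emph{adaptive basis}. Then $\sum_{v\in\mathcal T}E_\pi(v)=\id$.

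Two symmetries are unobservable. One is a change of basis $V\in U(d)$. The other is time reversal of a set $S$ of qubits that does not interact with the rest, such as $S=[n]$. This replaces $u$ by $u^S$ and fixes the gates. For any $S$, write $H_0=H_S+H_{S^c}+H_\times$, where $H_\times$ collects the terms that meet both $S$ and $S^c$, and set
\[
H_0^S=H_{S^c}-\sum_{\operatorname{supp}P\subseteq S}(-1)^{|P|}\mu_PP,\qquad \kappa_S=\|H_\times\|_F .
\]
We call $(V,S)$ a \emph{frame}. Its control error is $\Delta^2=\Delta_p^2+\Delta_g^2+\Delta_m^2$, where
\begin{gather*}
\Delta_p^2=1-\E\bra{u^S}V^\dagger\rho(u)V\ket{u^S},\qquad
\Delta_m^2=1-\E\bra{u^S}V^\dagger E_\pi(u)V\ket{u^S},\\
\Delta_g^2=1-\E\,F_e(\G_g,VgV^\dagger),
\end{gather*}
and $F_e$ is the entanglement fidelity. These are infidelities of the whole register. The distance of the device from its specification is given by
\begin{equation}\label{eq:dist}
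\dist(\D)^2=\min_{V,S}\Bigl(\|V^\dagger HV-H_0^S\|_F^2+\kappa_S^2+M^2\Delta^2\Bigr).
\end{equation}
If every nontrivial cut has $\kappa_S\ge\epsilon$, then $\dist(\D)<\epsilon$ means that one unitary or antiunitary change of basis brings every component close to its ideal. With exact controls, $\dist(\D)=\Theta(\|H-H_0\|_F)$, by Proposition~\ref{prop:limits}. In all cases, a small distance guarantees that long programs on random inputs run correctly (Appendix~\ref{app:programs}).

\paragraph{Certification:}
The following problem contains the one studied in~\cite{FKM}.

\begin{definition}[Self-certification problem]
Given classical access to $\D$, the problem $\textsc{SelfCert}(\epsilon_1,\epsilon_2)$ is to accept if $\dist(\D)\le\epsilon_1$ and to reject if $\dist(\D)\ge\epsilon_2$.
\end{definition}

\begin{theorem}[Certification with no trusted operations]\label{thm:main}
There are universal constants $c,C>0$ such that, for every target and every device, one round of Algorithm~\ref{alg:round} rejects with a probability $p$ satisfying
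\begin{equation}\label{eq:main}
\frac{c\,\dist(\D)^2}{\ell^2M^2}\le p\le\frac{C\,\dist(\D)^2}{M^2}.
\end{equation}
Hence $\textnormal{\textsc{SelfCert}}(\Omega(\epsilon/\ell),\epsilon)$ can be solved with failure probability $\delta$ in $N$ rounds and total evolution time $T$, where
\[
N=O\!\left(\frac{\ell^2M^2\ln(1/\delta)}{\epsilon^2}\right),\qquad
T=O\!\left(\frac{\ell^{3/2}M\ln(1/\delta)}{\epsilon^2}\right).
\]
\end{theorem}

Only the target enters $\ell$. The actual Hamiltonian need not be local or sparse. The controls are handled by two tests, each using a uniformly random order.
\begin{itemize}[itemsep=0pt]
\item \emph{Readout test.} Prepare a random $u$, read along the axes of $u$, and expect $u$.
\item \emph{Gate test.} Prepare a random $u$, apply a random $g$, read along the axes of $gu$, and expect $gu$.
\end{itemize}

\begin{theorem}[Dimension-free rigidity]\label{thm:rigid}
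If a device fails each of these tests with probability at most $\eta$, then it has a frame with $\Delta^2\le C\eta$, where $C$ is a universal constant.
\end{theorem}

\paragraph{Changepoint detection:}
Now let round $i$ be answered by a device $\D_i$. It may be chosen adversarially from the whole past, but before the random choices of round $i$ are made. Every component may drift, and so may the best frame.

\begin{theorem}[Change detection with no trusted operations]\label{thm:online}
For each $h\ge1$ there is an online procedure, using one round per step, whose stopping time $N$ has the following properties for a universal $c'>0$. If $\dist(\D_i)\le c'\epsilon/\ell$ for all $i$, then $\E[N]\ge e^h$. If $\dist(\D_i)\ge\epsilon$ for all $i>\nu$, then, conditional on any history up to $\nu$,
\[
\E[(N-\nu)^+]=O(\ell^2M^2h/\epsilon^2).
\]
The expected evolution time spent after the change is $O(\ell^{3/2}Mh/\epsilon^2)$.
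\end{theorem}

\subsection{Comparison to alternative procedures}

With trusted single-qubit operations, \cite{FKM} uses $O(nM^2\ln(1/\delta)/\epsilon^2)$ experiments and accepts up to distance $\Omega(\epsilon/\sqrt n)$. Theorem~\ref{thm:main} removes the trust and replaces $n$ by $\ell^2$. Under structural promises on the actual Hamiltonian, trusted control allows evolution time proportional to $1/\epsilon$~\cite{BCE,ST}. Without such promises, Escudero Guti\'errez, Lee and Zur~\cite{ELZ} show that time $\Omega(M/\epsilon^2)$ is needed for forward evolution, even with arbitrary trusted control. SPAM-robust learning~\cite{XLC} and accreditation~\cite{FKD} allow SPAM errors but rely on assumptions about the single-qubit gates.

The closest work on untrusted devices is that of N\"oller, Miklin, Kliesch and Gachechiladze~\cite{NMKG}, which follows van Dam et al.~\cite{DMMS}. They also assume a known dimension and context-independent operations, and they certify particular finite gate sets, including a universal one. Their multi-qubit robustness bound has unspecified exponents and constants, so it gives no sample bound in terms of $n$. They ask for a proof of linear robustness and suggest representation theory as a tool. Theorem~\ref{thm:rigid} gives such a bound, uniformly in $n$, for our continuous family of commands. It does not analyze their finite tests.

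Dimension bounds also allow self-testing of states and measurements~\cite{NPVA}. Size-independent robustness is known with two separated provers~\cite{NV}, and a single device can be self-tested under cryptographic assumptions~\cite{MV}. The mirror ambiguity is familiar from Bell tests, where Liu et al.~\cite{LHD} resolve it with auxiliary Bell pairs. We know of no earlier protocol that certifies general many-body Hamiltonians in the model of Definition~\ref{def:device} with polynomially many experiments.

We borrow several techniques. Fourier analysis of approximate representations comes from~\cite{GH} and, for benchmarking, from~\cite{MPF}. Averaging an approximate cocycle follows~\cite{Kaz}. Random masking comes from blind computation~\cite{BFK}. Adaptive bases that equalize outcome probabilities are due to Gupta, He and O'Donnell~\cite{GHO}, and those that separate orthogonal states to Walgate et al.~\cite{WSHV}. Short evolutions of random product states, and their use with CUSUM, follow~\cite{FKM}.

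Three limitations remain. We do not know whether the factors of $\ell$ are needed. The protocol rejects a device whose controls are too noisy, and Proposition~\ref{prop:limits} shows that some such floor is unavoidable. Finally, we do not bound the classical cost of Algorithm~\ref{alg:basis}. Appendix~\ref{app:classical} gives a variant that runs in polynomial time for sparse targets and uses more rounds.

\section{Hamiltonian certification protocol}

We rescale time so that $M=1$, and set $t=c_0/\sqrt\ell$ for a small universal constant $c_0$. All implicit constants are universal. They do not depend on $c_0$ until it is fixed in the proof of Proposition~\ref{prop:mirror}. Eigenvectors, phases and polar factors are always chosen measurably.

\subsection{Adaptive protocol}

\begin{algorithm}[ht]
\caption{One round}\label{alg:round}
With probability $1/3$ each, run the readout test or the gate test and return its verdict. Otherwise run the \emph{dynamics test} below\;
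Draw $u$. Let $\pi$, $\mathcal T$ and $\mathcal L\subseteq\mathcal T$ be the order, adaptive basis and rejecting outcomes given by Algorithm~\ref{alg:basis}\;
Draw an independent $g\in G$\;
Prepare $u$, evolve for time $t$, apply $g$, and read in the adaptive basis $g\mathcal T$\;
\textbf{Reject} if and only if the answer lies in $g\mathcal L$\;
\end{algorithm}

Given $u$, we use \emph{local coordinates} in which qubit $j$ has basis $\ket0=\ket{u_j}$, $\ket1=\ket{-u_j}$. Thus $u_j$ is the north pole $\hat z$. We also write $\ket0$ for the all-zero state of any set of qubits. Define
\[
\phi_s=e^{-iH_0s}\ket u,\qquad \bar\rho=\int_{\mathbb R}m(s)\kb{\phi_s}\,ds,
\]
where $m$ is the probability density proportional to $(1+s^2)^{-2}$. The state $\bar\rho$ is used only in the classical choice of axes.

We need one fact from~\cite{WSHV}. Given orthogonal vectors $f,f'$ and any order of the qubits, there is an adaptive basis each of whose members is orthogonal to $f$ or to $f'$. Indeed, the reduction of $\ket f\bra{f'}$ to the next qubit has the form $(x+iy)\cdot(X,Y,Z)$ with $x,y\in\mathbb R^3$. Measuring along an axis orthogonal to $x$ and $y$ keeps the two conditional vectors orthogonal.

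For orthonormal $f_0,f_1$, apply this to $f_0-f_1$ and $f_0+f_1$. We obtain a \emph{separating basis}, whose members fall into two classes $\sigma=\pm1$, those of class $\sigma$ being orthogonal to $f_0-\sigma f_1$.

\begin{algorithm}[ht]
\caption{Adaptive basis for input $u$, described in local coordinates}\label{alg:basis}
With probability $1/2$ set $J=[n]$. Otherwise draw $i\in[\ell]$ uniformly and put each qubit in $J$ independently with probability $2^{-i}$\;
Let $\pi$ list $J^c$ and then $J$, each in uniformly random order\;
\For{$j\in J^c$ \textup{(first stage)}}{
Let $b$ be the Bloch vector of qubit $j$ in $\bar\rho$, conditioned on the outcomes so far\;
Choose the $xz$-plane or the $yz$-plane by a fair coin. Measure along the axis in that plane orthogonal to $b-\hat z$, or to $\hat z$ if $b=\hat z$\;
}
\For{$j\in J$ \textup{(second stage)}}{
Condition $\phi_t$ on the outcomes so far. Take its Schmidt decomposition $\sqrt{1-q}\,e_0\otimes f_0+\sqrt q\,e_1\otimes f_1$ between qubit $j$ and the rest, with $q\le1/2$\;
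Draw a uniform sign $\sigma$. Measure qubit $j$ in the basis $a=\sqrt{1-q}\,e_0+\sigma\sqrt q\,e_1$, $\ b=\sqrt q\,e_0-\sigma\sqrt{1-q}\,e_1$\;
If the outcome is $b$, measure the remaining qubits in the separating basis of $f_0,f_1$ and stop. \textbf{Reject} if the result has class $\sigma$, and \textbf{accept} otherwise\;
}
\textbf{Accept}\;
\end{algorithm}

The separating basis does not depend on the current sign. When $q=0$, as happens at the last qubit, we use any basis and give all its members class $+1$. By symmetry, $\pi$ is uniform. By construction, every rejecting outcome is orthogonal to $\phi_t$.

\subsection{Rigidity of the controls}

Let $\Pd=\sqrt{1-F}$ be the purified distance, where $F$ is the squared fidelity. It is a metric and contracts under channels. For $0\le X\le\id$ it satisfies
\begin{equation}\label{eq:root}
\bigl|\sqrt{\Tr X\rho}-\sqrt{\Tr X\sigma}\bigr|\le\Pd(\rho,\sigma).
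\end{equation}

\begin{lemma}\label{lem:twirl}
\textup{(a)} Let $\psi$ be a random unit vector with $\E[\kb\psi\mid g]=\id/d$. Then
\[
\E\,\Pd(\G_g(\kb\psi),g\psi)^2\le1-\E F_e(\G_g,g).
\]
\textup{(b)} For every bounded operator-valued function $X$ on $\Omega$ and every $v\in\Omega$,
\[
\E_g\,g^\dagger X(gv)g=\sum_Sq(S)\kb{v^S},\qquad q(S)=\E_u\bra{u^S}X(u)\ket{u^S}.
\]
\end{lemma}

\begin{proof}
(a) If $K_i$ are Kraus operators of $\G_g$, Jensen's inequality gives $\E[\sum_i|\bra\psi g^\dagger K_i\ket\psi|^2\mid g]\ge\sum_i|\tau(g^\dagger K_i)|^2=F_e(\G_g,g)$.

(b) The average commutes with all rotations about the axes of $v$, so it is diagonal in the basis $\{\ket{v^S}\}$. Its diagonal entries are as stated because $gv$ is uniform.
\end{proof}

\begin{lemma}\label{lem:polar}
Let $O_g,R_g$ be unitary matrices. Suppose $X$ satisfies $\|X\|_F\le1$, $\E\|XR_gX^\dagger\|_F^2\le1$ and $\E\re\langle O_g,XR_gX^\dagger\rangle\ge1-\eta$. Then a unitary polar factor $W$ of $X$ satisfies $\E\|O_g-WR_gW^\dagger\|_F^2\le50\eta$. The same holds over the reals.
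\end{lemma}

\begin{proof}
Expanding squares shows that $O_g-XR_gX^\dagger$ and $XR_g-O_gX$ have mean square norm at most $2\eta$. Write $X=BW$ with $B\ge0$. Then
\[
O_g(\id-B^2)=(O_g-XR_gX^\dagger)+(XR_g-O_gX)X^\dagger .
\]
Multiply on the right by $(\id+B)^{-1}$. Both this matrix and $X^\dagger(\id+B)^{-1}$ are contractions, so $\|X-W\|_F=\|\id-B\|_F\le2\sqrt{2\eta}$. Hence $WR_g-O_gW$ has root mean square norm at most $5\sqrt{2\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Since $\Delta^2\le3$ always, we may assume that $\eta$ is below a small constant. Put $\xi=\sqrt\eta$. Matrix errors are measured in $\|\cdot\|_F$.

\medskip\noindent\emph{Step 1: rounding to orthonormal bases.}
Let $E(u)=\E_\pi E_\pi(u)$ have top eigenvalue $\lambda(u)$ and unit eigenvector $e(u)$. Since $\sum_SE(u^S)=\id$, we have $\E\Tr E(u)=1$. The readout test gives $\E\lambda(u)\ge1-\eta$. For every state $\sigma$,
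\[
\Pd(\sigma,e(u))^2\le\bigl(1-\Tr[E(u)\sigma]\bigr)+\bigl(\Tr E(u)-\lambda(u)\bigr),
\]
and the last bracket has mean at most $\eta$.

For each set $\{u^S\}_S$, form the matrix $X$ with columns $\sqrt{\lambda(u^S)}\,e(u^S)$. It is a contraction, so its unitary polar factor is at squared distance at most $1-\|X\|_F^2$ from it. The columns of this factor give rank-one projectors $\Pi(u)$ with $\sum_S\Pi(u^S)=\id$ and $\E\,\Pd(\Pi(u),e(u))^2\le\eta$. The two tests and the triangle inequality now give
\begin{equation}\label{eq:round}
\E\,\Pd(\rho(u),\Pi(u))^2=O(\eta),\qquad
\eta':=\E\,\Pd\bigl(\G_g(\Pi(u)),\Pi(gu)\bigr)^2=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 2: counting dimensions.}
View $\G_g$ as a matrix acting on the real Hilbert space $\mathcal K$ of Hermitian operators, of dimension $4^n$. The map sending such a matrix to its normalized Choi matrix is an isometry from $\|\cdot\|_F$ to the unnormalized Frobenius norm $\|\cdot\|_2$. Thus $\|\G_g\|_F^2\le1$ is the purity of the Choi state, and $F_e(\G_g,U)=\langle\G_g,\Ad_U\rangle$.

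For $a\subseteq[n]$ define the parity observable $A_a(u)=\sum_S(-1)^{|a\cap S|}\Pi(u^S)$. It is a unit vector in $\mathcal K$. A correct outcome has the correct parity, so \eqref{eq:round} implies
\begin{equation}\label{eq:parity}
\E\langle A_a(gu),\G_gA_a(u)\rangle\ge1-2\eta'.
\end{equation}
The function $A_a$ is odd in $u_j$ for $j\in a$, and even in the other $u_j$. We expand it in spherical harmonics. For $l\in\mathbb Z_{\ge0}^n$, let $Y_l(u)$ be the vector of orthonormal real harmonics of multidegree $l$. It has $d_l=\prod_j(2l_j+1)$ entries, and $Y_l(gu)=D_l(g)Y_l(u)$ for inequivalent, absolutely irreducible representations $D_l$. With $a(l)=\{j:l_j\text{ odd}\}$,
\[
A_a(u)=\sum_{l:\,a(l)=a}C_lY_l(u),\qquad C_l:\mathbb R^{d_l}\to\mathcal K .
\]
The weights $y_l=\|C_l\|_2^2$ sum to $1$ for each $a$. Define
\[
\Phi_g=\sum_l3^{|a(l)|}\,C_lD_l(g)C_l^{\mathsf T}.
\]
Averaging \eqref{eq:parity} with the probability weights $3^{|a|}/4^n$, and using Schur orthogonality, gives
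\[
\E\langle\Phi_g,\G_g\rangle\ge1-2\eta',\qquad
\E\|\Phi_g\|_F^2=\sum_l\frac{3^{|a(l)|}}{4^n}\cdot\frac{3^{|a(l)|}}{d_l}\,y_l^2\le1 .
\]
Hence $\E\|\Phi_g-\G_g\|_F^2\le4\eta'$, and both $\E\|\Phi_g\|_F^2$ and $\E\|\G_g\|_F^2$ are at least $1-4\eta'$.

For $l\in\{0,1\}^n$ we have $d_l=3^{|a(l)|}$. For all other $l$ we have $d_l\ge\frac73\,3^{|a(l)|}$. Let $y$ be the sum of $3^{|a(l)|}y_l/4^n$ over these other $l$. Then $1-4\eta'\le(1-y)+\frac37y$, so $y\le7\eta'$. The part $\Phi^0$ of $\Phi$ with $l\in\{0,1\}^n$ therefore satisfies
\[
\E\|\Phi^0_g-\G_g\|_F^2=O(\eta),\qquad 1-O(\eta)\le\E\|\Phi^0_g\|_F^2\le1 .
\]
Sorting Pauli operators by support shows that $\Ad_g=\bigoplus_{l\in\{0,1\}^n}D_l(g)$. Thus $\Phi^0_g=X\Ad_gX^{\mathsf T}$, where $X$ acts as $3^{|a(l)|/2}C_l$ on the summand $l$. Note that $\|X\|_F\le1$.

The top eigenvector of the Choi state of $\G_g$ gives a Kraus operator $K$. This is a contraction with $\|K\|_F\ge\|\G_g\|_F$. Its unitary polar factor $U_g$ has $F_e(\G_g,U_g)\ge\tau(|K|)^2\ge\|\G_g\|_F^4$. Therefore
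\begin{equation}\label{eq:unitary}
\E[1-F_e(\G_g,U_g)]=O(\eta),
\end{equation}
and so $\E\|\G_g-\Ad_{U_g}\|_F^2=O(\eta)$. It follows that $\E\langle\Ad_{U_g},\Phi^0_g\rangle\ge1-O(\eta)$. Lemma~\ref{lem:polar} gives an orthogonal $W$ such that the exact representation $\mathcal R_g=W\Ad_gW^{\mathsf T}$ obeys
\begin{equation}\label{eq:gauge}
\E\|\Ad_{U_g}-\mathcal R_g\|_F^2=O(\eta).
\end{equation}
The map $W$ acts on $\mathcal K$ and need not be physical. The next two steps replace it by a unitary on $\mathbb C^d$.

\medskip\noindent\emph{Step 3: choosing phases.}
For each fixed $g$, write $\mathcal R_g=\mathcal R_{gh^{-1}}\mathcal R_h$ with $h$ random. By \eqref{eq:gauge}, \emph{every} $\mathcal R_g$ is within $O(\xi)$ of a unitary channel. Its Choi matrix is thus Hermitian and within $O(\xi)$ of a rank-one projector. So its top eigenspace is a line that varies continuously with $g$.

Complex line bundles over $G\cong(\mathbb S^3)^n$ are trivial, because $H^2(G;\mathbb Z)=0$. Choose a continuous unit section and regard it as a matrix of norm $\|\cdot\|_F=1$. Project it onto the convex set of contractions. This projection is $1$-Lipschitz and fixes unitaries. We obtain a continuous family of contractions $K_g$, each within $O(\xi)$ of a unitary whose channel is within $O(\xi)$ of $\mathcal R_g$.

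For unitaries, $\min_\varphi\|U-e^{i\varphi}U'\|_F\le\|\Ad_U-\Ad_{U'}\|_F$. Therefore
\[
K_gK_h=e^{i\theta(g,h)}K_{gh}+O(\xi),
\]
where $e^{i\theta}$ is the phase of $\langle K_{gh},K_gK_h\rangle\neq0$. Since $G\times G$ is simply connected, we can take $\theta$ real and continuous. By associativity,
\[
\theta(g,h)+\theta(gh,f)-\theta(h,f)-\theta(g,hf)
\]
is within $O(\xi)$ of $2\pi\mathbb Z$. It is continuous on the connected space $G^3$ and vanishes at the identity, so it is $O(\xi)$. Averaging over $f$ gives $\theta(g,h)=b(g)+b(h)-b(gh)+O(\xi)$, with $b(g)=\E_f\theta(g,f)$. Replace $K_g$ by a unitary polar factor of $e^{-ib(g)}K_g$. Then, for all $g$ and $h$,
\begin{equation}\label{eq:rep}
K_gK_h=K_{gh}+O(\xi),\qquad \Ad_{K_g}=\mathcal R_g+O(\xi).
\end{equation}

\medskip\noindent\emph{Step 4: identifying the representation.}
Split the function $g\mapsto K_g$ by its parities under the centre $\{\pm1\}^n$. Let $w_a$ be the squared $L^2$ norm of the part that is odd exactly in the factors $j\in a$. For central $z$ we have $\mathcal R_z=\id$, so $K_z$ is within $O(\xi)$ of a phase. By \eqref{eq:rep},
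\[
\Bigl|\sum_aw_a\prod_{j\in a}z_j\Bigr|=|\E_g\langle K_g,K_{zg}\rangle|\ge1-O(\eta).
\]
Parseval's identity gives $\sum_aw_a^2\ge1-O(\eta)$. So some $a$ has $w_a\ge1-O(\eta)$.

We claim that $a=[n]$. Suppose $j\notin a$. Let $r$ be $e^{i\pi Z/4}$ in factor $j$, and let $B=K_r$. Then $r^4$ is the central element $-1$ of that factor, in which $K$ is nearly even. Hence $B^4=\id+O(\xi)$. Since $r$ is conjugate to $r^{-1}$, the trace $\tau(B)$ is real up to $O(\xi)$. Taking traces in \eqref{eq:rep} gives $|\tau(B)|^2=\frac12+O(\xi)$ and $|\tau(B^2)|^2=O(\xi)$. After changing the sign of $B$ if necessary, $\tau(B)$ and $\tau(B^3)$ both equal $1/\sqrt2+O(\xi)$. Then
\[
\|\id-B+B^2-B^3\|_F^2=4-8/\sqrt2+O(\sqrt\xi)<0,
\]
which is impossible. This proves the claim.

Consider the contraction $(\mathcal Cf)(h)=\E_gK_gf(g^{-1}h)$ on matrix-valued $L^2$ functions. By \eqref{eq:rep}, $\re\langle K,\mathcal CK\rangle\ge1-O(\eta)$. The Peter--Weyl component of an irreducible representation $\lambda$, of dimension $d_\lambda$, is spanned by the functions $X\lambda(h)X'$. On it, $\mathcal C$ acts as a direct sum of copies of
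\[
\widehat K_\lambda:X\mapsto\E_gK_gX\lambda(g)^\dagger .
\]
Schur orthogonality gives $\E\|X\lambda(g)^\dagger X'\|_2^2=\|X\|_2^2\|X'\|_2^2/d_\lambda$. Since $\|K_g\|_2^2=d$, Cauchy--Schwarz yields $\|\widehat K_\lambda\|\le\sqrt{d/d_\lambda}$.

All but $O(\eta)$ of the weight of $K$ lies on representations that are odd in every factor. Each of these has $d_\lambda\ge2d$, and thus $\|\widehat K_\lambda\|\le1/\sqrt2$, except for the defining representation $\lambda(g)=g$. For that one, the Hermitian part of $\widehat K_\lambda$ must have an eigenvalue $1-O(\eta)$. So some $X$ with $\|X\|_F=1$ has $\E\re\langle K_g,XgX^\dagger\rangle\ge1-O(\eta)$. Also $\E\|XgX^\dagger\|_F^2=1$. Lemma~\ref{lem:polar} gives a unitary $V$ with $\E\|K_g-VgV^\dagger\|_F^2=O(\eta)$.

For two unitary channels, $1-F_e$ is half their squared distance in $\|\cdot\|_F$. So \eqref{eq:gauge} and \eqref{eq:rep} give $\E[1-F_e(\Ad_{U_g},VgV^\dagger)]=O(\eta)$. With \eqref{eq:unitary} and the triangle inequality for $\Pd$ on Choi states, we get $\Delta_g^2=O(\eta)$.

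\medskip\noindent\emph{Step 5: preparation and readout.}
Change basis so that $V=\id$. Apply Lemma~\ref{lem:twirl}(a) to $\Pi(u)$ and use \eqref{eq:round}. Then apply Lemma~\ref{lem:twirl}(b) to $\Pi$. This gives
\[
1-O(\eta)\le\E\Tr[g\Pi(u)g^\dagger\Pi(gu)]=\sum_Sq(S)^2,\qquad q(S)=\E\bra{u^S}\Pi(u)\ket{u^S}.
\]
As $q$ is a probability distribution, some $S$ has $q(S)\ge1-O(\eta)$. Step~1 and the inequality $E(u)\ge\lambda(u)\kb{e(u)}$ now give $\Delta_p^2+\Delta_m^2=O(\eta)$.
\end{proof}

The frame describes the readout only on average. The random layer in Algorithm~\ref{alg:round} makes this enough for measurements that depend on the input.

\begin{lemma}[Masking]\label{lem:mask}
Fix any frame, and change basis so that $V=\id$. The rejection probability $p_{\rm dyn}$ of the dynamics test satisfies $|\sqrt{p_{\rm dyn}}-\sqrt r|\le3\Delta$, where
\begin{equation}\label{eq:r}
r=\E\sum_{v\in\mathcal L}|\bra{v^S}e^{-iHt}\ket{u^S}|^2 .
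\end{equation}
The other two tests reject with probability $O(\Delta^2)$.
\end{lemma}

\begin{proof}
Replace $\rho(u)$ by $\kb{u^S}$, and then $\G_g$ by $\Ad_g$. The vector $\psi=e^{-iHt}\ket{u^S}$ is independent of $g$ and has mean state $\id/d$. By \eqref{eq:root} and Lemma~\ref{lem:twirl}(a), the square root of the rejection probability changes by at most $\Delta_p+\Delta_g$.

By Lemma~\ref{lem:twirl}(b) for $E_\pi$, the new rejection probability is
\[
\E\sum_{S'}q_\pi(S')\sum_{v\in\mathcal L}|\langle v^{S'}|\psi\rangle|^2 .
\]
Here each $q_\pi$ is a probability distribution and $\E q_\pi(S)=1-\Delta_m^2$. The inner sums lie in $[0,1]$, because $\{v^{S'}:v\in\mathcal T\}$ is again an adaptive basis. So this expression is within $\Delta_m^2$ of $r$.

The same argument covers the gate test, with $t=0$ and $r=0$. The readout test is immediate from \eqref{eq:root}.
\end{proof}

\subsection{Detailed analysis of the dynamics test}

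It remains to estimate $r$ for an arbitrary set $S$, which the protocol does not know. Write $\kappa=\kappa_S$ and work in local coordinates. A tilde on an operator denotes partial transposition on $S$. Define
\[
\alpha_s=e^{-iH_Ss}\ket0_S,\quad \gamma_s=e^{-iH_{S^c}s}\ket0_{S^c},\quad
\psi_s=\alpha_s\otimes\gamma_s,\quad \tilde\psi_s=\overline{\alpha_s}\otimes\gamma_s .
\]
We have $\|H_S\|,\|H_{S^c}\|\le1$, since both are normalized partial traces of $H_0$. Duhamel's formula gives
\begin{equation}\label{eq:split}
\E\|\phi_s-\psi_s\|^2\le s^2\kappa^2\qquad(s\in\mathbb R).
\end{equation}

The antiunitary spin flip $\Theta$ negates Bloch vectors and the Pauli matrices $X,Y,Z$. On each qubit it equals complex conjugation followed by a unitary. Let $\Upsilon$ be the product of these unitaries over $S$. Then $\Upsilon\tilde\psi_t$ equals $e^{-iH_0^St}\ket{u^S}$ up to a phase. Moreover, \eqref{eq:r} becomes
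\[
r=\E\bra\chi\tilde R\ket\chi,\qquad R=\sum_{v\in\mathcal L}\kb v,\qquad \chi=\Upsilon^\dagger e^{-iHt}\ket{u^S}.
\]
Both $R$ and $\tilde R$ are projectors. For each $u$, choose the phase of $\chi$ to minimize $\|\chi-\tilde\psi_t\|$, and let $x^2=\E\|\chi-\tilde\psi_t\|^2$.

\begin{proposition}\label{prop:mirror}
For every $S$ and every unit vector $\chi$ depending only on $u$,
\[
\sqrt r\le x+t\kappa\qquad\text{and}\qquad x+t\kappa=O(\sqrt{\ell r}).
\]
\end{proposition}

In particular, if $S$ cuts an interaction of the target, no family of states can pass the test. We use two elementary facts and three lemmas.

First, for a Pauli operator $P$, let $I_P$ contain each point of its support independently with probability $2/3$. For $A=\sum_PA_PP$ and $I\subseteq[n]$,
\begin{equation}\label{eq:pauli}
\E|\bra{u^I}A\ket u|^2=\sum_P|A_P|^2\Pr[I_P=I].
\end{equation}
Cross terms vanish because the law of $u$ is Pauli invariant, and the diagonal terms factor over qubits.

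Second, let $f$ be a vector-valued finite sum of exponentials $e^{i\omega s}$ with $|\omega|\le3$. Then we have the Bernstein-type inequality
\begin{equation}\label{eq:bern}
\|f'(s)\|+\|f''(s)\|=O\Bigl(\int m\,\|f\|\Bigr)\qquad(0\le s\le1).
\end{equation}
To see this, fix a Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-3,3]$. Then $f=\varphi*f$, and $|\varphi'(s-s')|+|\varphi''(s-s')|=O(m(s'))$.

\paragraph{The first stage:}
Fix $u$, $J$ and $\pi$. Let $\mu$ be the law of the first-stage coins and outcomes $v$ when the measured state is $\ket0$. No first-stage axis equals $\hat z$, so we may define $z_j=\langle v_j|1\rangle/\langle v_j|0\rangle$. Index basis states $\ket I$ by their sets of ones, and put
\[
\Gamma\ket I=\prod_{j\in I\setminus J}z_j\;\ket{I\cap J}.
\]
Thus $\Gamma f=\langle v|f\rangle/\langle v|0\rangle$ is the unnormalized state left on $J$. Define $\tilde\Gamma$ in the same way, with $\bar z_j$ in place of $z_j$ for $j\in S$.

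\begin{lemma}\label{lem:first}
Under $\mu$, the monomials $\prod_{j\notin J}f_j$ with $f_j\in\{1,z_j,\bar z_j\}$ are orthonormal. In particular, $\E_\mu\|\Gamma f\|^2=\E_\mu\|\tilde\Gamma f\|^2=\|f\|^2$. For every value of the coins and outcomes,
\[
\int m(s)\|\Gamma\phi_s\|^2ds=1\qquad\text{and}\qquad\|\Gamma\phi_t-\ket0\|=O(t).
\]
\end{lemma}

\begin{proof}
Given the past and the current coin, completeness of the basis gives $\E z_j=0$ and $\E|z_j|^2=1$. The coin makes $z_j$ either real or imaginary, so $\E z_j^2=0$ given the past. Thus $1,z_j,\bar z_j$ are conditionally orthonormal. Integrating out the qubits from last to first proves the first claim.

Each axis is orthogonal to $b-\hat z$. So $\bar\rho$ and $\ket0$ give every outcome the same probability, which is the integral identity. The last bound follows from \eqref{eq:bern} applied to $s\mapsto\Gamma\phi_s$.
\end{proof}

\paragraph{The second stage:}
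Let $Q=\id-\kb0$ on the qubits of $J$.

\begin{lemma}\label{lem:second}
Suppose that the second stage starts from a vector $\phi$ with $\|\phi-\ket0\|\le\beta$, where $\beta$ is below a small constant. Let $R_2$ be its rejection projector averaged over the signs. Then $R_2\phi=0$ and, for every $S$,
\[
\|2R_2-Q\|=O(\beta),\qquad\|2\tilde R_2-Q\|=O(\beta).
\]
\end{lemma}

\begin{proof}
The outcome $b$ leaves a multiple of $f_0-\sigma f_1$, so $R_2\phi=0$. Fix the signs. Follow the branch on which every outcome is $a$, and call its data $q_j,a_j,b_j$. We first show that $\sum_jq_j\le2\beta^2$.

Let $e$ be the infidelity between the current normalized state and $\ket0$. Initially $e\le\beta^2$. Put $F_i=|\langle0|f_i\rangle|^2$, taking $F_1=0$ if $q=0$. Then $F_0+F_1\le1$ and $1-e\le(1-q)F_0+qF_1$. These inequalities imply
\[
q\le e,\qquad F_1\le1-F_0\le2e,\qquad 1-F_0\le e-q(1-4e).
\]
The next state is proportional to $(1-q)f_0+\sigma qf_1$. Its infidelity is at most
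\[
1-F_0+O(q\sqrt{F_1}+q^2)\le e-q+O(q\sqrt e)\le e-q/2 .
\]
Summing proves the bound on $\sum_j q_j$. The product $\mathbf a=\bigotimes_ja_j$ has fidelity $\prod_j(1-2q_j(1-q_j))=1-O(\beta^2)$ with $\phi/\|\phi\|$. Hence $\|\kb{\mathbf a}-\kb0\|=O(\beta)$.

Let $b_j'$ be the vector obtained in place of $b_j$ by flipping the $j$th sign. Let $\Pi_j$ project onto the class of the separating basis that the flipped sign rejects. The original sign rejects on $\id-\Pi_j$. Averaging over each flip gives
\begin{align*}
2R_2&=\E\sum_j\kb{a_{<j}}\otimes\bigl(\kb{b_j}\otimes(\id-\Pi_j)+\kb{b_j'}\otimes\Pi_j\bigr)\\
&=\E\Bigl[\id-\kb{\mathbf a}+\sum_j\kb{a_{<j}}\otimes\bigl(\kb{b_j'}-\kb{b_j}\bigr)\otimes\Pi_j\Bigr].
\end{align*}
We have $|\langle a_j|b_j'\rangle|\le2\sqrt{q_j}$. For a unit vector $f$, put $y_j=\|\langle a_{<j}b_j|f\rangle\|$, so that $\sum_jy_j^2\le1$. The expectation of the last sum in $f$ is at most $\sum_j(4q_j+4\sqrt{q_j}\,y_j)=O(\beta)$ in absolute value. This proves the bound for $R_2$.

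Partial transposition conjugates $a_j,b_j,b_j'$ for $j\in S$, and it sends each $\Pi_j$ to another projector. None of the estimates changes.
\end{proof}

Let $\Lambda$ project onto the span of the $\ket I$ with $\emptyset\ne I\subseteq J\setminus S$. Define the bilinear map
\[
\mathcal F(\phi,f)=\langle0|\phi\rangle\,\Lambda f-\langle0|f\rangle\,\Lambda\phi .
\]
It satisfies $\mathcal F(\phi,\phi)=0$ and $\|\mathcal F(\phi,f)\|\le2\|\phi\|\|f\|$. If $\|\phi-\ket0\|\le\beta$, then
\begin{equation}\label{eq:Fnear}
\mathcal F(\phi,f)=\Lambda f+O(\beta\|f\|).
\end{equation}
Let $\alpha$ and $\gamma$ be vectors on $J\cap S$ and $J\setminus S$, read as scalars if the set is empty. Let $e^{i\vartheta}$ be the phase of $\langle0|\alpha\rangle$, chosen arbitrarily if this is zero. Since $\mathcal F(\phi,\alpha\otimes\gamma)$ depends on $\alpha$ only through $\langle0|\alpha\rangle$,
\begin{equation}\label{eq:Fsplit}
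\mathcal F(\phi,\bar\alpha\otimes\gamma)=-e^{-2i\vartheta}\mathcal F(\phi,\phi-\alpha\otimes\gamma).
\end{equation}

\begin{lemma}\label{lem:point}
In the setting of Lemma~\ref{lem:second}, for all vectors $f,\alpha,\gamma$,
\[
\|\mathcal F(\phi,f)\|\le2\bra f\tilde R_2\ket f^{1/2}+O(\beta\zeta),\qquad
\zeta=\|\phi-\alpha\otimes\gamma\|+\|f-\bar\alpha\otimes\gamma\|.
\]
\end{lemma}

\begin{proof}
Put $w=\phi-\alpha\otimes\gamma$ and $w'=f-\bar\alpha\otimes\gamma$. We may assume $\|w\|\le\beta$. Otherwise $\alpha\otimes\gamma$ is within $2\|w\|$ of $\ket0$, so $\bar\alpha\otimes\gamma$ is within $2\|w\|$ of some $e^{i\varphi}\ket0$. Replacing $(\alpha,\gamma)$ by $(e^{-i\varphi/2}\ket0,e^{i\varphi/2}\ket0)$ then makes $\|w\|\le\beta$ and at most triples $\zeta$.

Rescale $\alpha$ and $\gamma$ by reciprocal positive numbers so that $\|\alpha\|=1$. Then $\alpha=e^{i\vartheta}\ket0+O(\beta)$. Let $y\perp\ket0$ be a unit vector on $J\setminus S$. By the definition of partial transposition, and since $R_2\phi=0$,
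\[
\bra{\bar\alpha\otimes y}\tilde R_2\ket{\bar\alpha\otimes\gamma}=\bra{\alpha\otimes y}R_2\ket{\alpha\otimes\gamma}=-\bra{\alpha\otimes y}R_2\ket w .
\]
Lemma~\ref{lem:second} therefore gives
\begin{align*}
2\bra{\bar\alpha\otimes y}\tilde R_2\ket f
&=\langle\bar\alpha\otimes y|w'\rangle-\langle\alpha\otimes y|w\rangle+O(\beta\zeta)\\
&=e^{i\vartheta}\langle0\otimes y|w'-e^{-2i\vartheta}w\rangle+O(\beta\zeta).
\end{align*}
The left side has modulus at most $2\bra f\tilde R_2\ket f^{1/2}$, as $0\le\tilde R_2\le\id$. Maximizing over $y$ bounds $\|\Lambda(w'-e^{-2i\vartheta}w)\|$. Finally, $\mathcal F(\phi,f)=\mathcal F(\phi,w'-e^{-2i\vartheta}w)$ by \eqref{eq:Fsplit}, and \eqref{eq:Fnear} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mirror}]
Since $\psi_t$ is a product across the cut and $R\phi_t=0$,
\begin{equation}\label{eq:complete}
\bra{\tilde\psi_t}\tilde R\ket{\tilde\psi_t}=\bra{\psi_t}R\ket{\psi_t}\le\|\psi_t-\phi_t\|^2 .
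\end{equation}
With \eqref{eq:split}, this gives $\sqrt r\le x+t\kappa$.

Condition on $u$, on $\pi$ and on the event $J=[n]$, which has probability at least $1/2$. By Lemma~\ref{lem:second}, $\tilde R_2$ has at most one eigenvalue below $1/4$. Hence $\tilde R_2\ge\frac14(\id-\kb e)$ for some unit vector $e$. Apply this to $\chi$ and to $\tilde\psi_t$, and use \eqref{eq:complete} and the triangle inequality through $e$. The result is
\begin{equation}\label{eq:x}
x=O(\sqrt r+t\kappa).
\end{equation}

It remains to bound $\kappa$. Replacing $(S,\chi)$ by $(S^c,\bar\chi)$ leaves $r$, $x$ and $\kappa$ unchanged. So we may assume that at least half of $\kappa^2$ comes from terms with at least as many qubits outside $S$ as inside it.

Let $\|\cdot\|_\rms$ be the root mean square over $u$, $J$, $\pi$ and $\mu$. We have $r=\E\bra{\tilde\Gamma\chi}\tilde R_2\ket{\tilde\Gamma\chi}$, where $R_2$ is built from $\Gamma\phi_t$. The vectors $\Gamma\psi_s$ and $\tilde\Gamma\tilde\psi_s$ have the forms $\alpha\otimes\gamma$ and $\bar\alpha\otimes\gamma$. Lemmas~\ref{lem:first} and~\ref{lem:point}, with $\beta=O(t)$, give
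\[
\|\mathcal F(\Gamma\phi_t,\tilde\Gamma\chi)\|_\rms\le2\sqrt r+O\bigl(t(x+t\kappa)\bigr).
\]
Put $f(s)=\mathcal F(\Gamma\phi_s,\tilde\Gamma\tilde\psi_s)$. By linearity, \eqref{eq:Fnear} and \eqref{eq:x},
\begin{equation}\label{eq:residual}
\|f(t)+\Lambda\tilde\Gamma(\chi-\tilde\psi_t)\|_\rms=O(\sqrt r+t^2\kappa).
\end{equation}

We now linearize $f$, with an error proportional to $\kappa$. Its frequencies lie in $[-3,3]$. Direct differentiation gives $f(0)=0$ and $f'(0)=i\Lambda\Gamma H_\times\ket u$. By \eqref{eq:Fsplit}, for all real $s$,
\[
\|f(s)\|\le2\|\Gamma\phi_s\|\,\|\Gamma(\phi_s-\psi_s)\| .
\]
Using \eqref{eq:bern}, Cauchy--Schwarz and Lemma~\ref{lem:first}, we get
\[
\|f(t)-tf'(0)\|^2=O(t^4)\int m(s)\|\Gamma(\phi_s-\psi_s)\|^2ds .
\]
By \eqref{eq:split}, this has mean $O(t^4\kappa^2)$. Thus \eqref{eq:residual} becomes
\begin{equation}\label{eq:linear}
\|it\Lambda\Gamma H_\times\ket u+\Lambda\tilde\Gamma(\chi-\tilde\psi_t)\|_\rms=O(\sqrt r+t^2\kappa).
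\end{equation}

Call $I$ \emph{exposed} if $I\cap S\ne\emptyset$ and $\emptyset\ne I\cap J\subseteq S^c$. For such $I$, the vector $\Lambda\Gamma\ket I=\Gamma\ket I$ carries a factor $z_j$ with $j\in S$. No such factor occurs in $\tilde\Gamma$, which has $\bar z_j$ instead. By Lemma~\ref{lem:first}, these terms are orthogonal to each other and to everything else in \eqref{eq:linear}. By \eqref{eq:pauli}, the square of the left side of \eqref{eq:linear} is therefore at least
\[
t^2\sum_{P\text{ in }H_\times}\mu_P^2\,\Pr[I_P\text{ is exposed}].
\]

Let $P$ have $a$ qubits in $S$ and $b\ge a$ qubits outside it. Since $1\le a\le k/2$, some $i\in[\ell]$ has $2a\le2^i<4a$. Algorithm~\ref{alg:basis} uses this $i$ with probability $1/(2\ell)$. Given that it does, the following events are independent:
\begin{itemize}[itemsep=0pt]
\item $J$ misses $\operatorname{supp}P\cap S$, with probability at least $1/2$;
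\item $I_P$ meets $S$, with probability at least $2/3$;
\item $I_P\cap J$ meets $S^c$, with probability at least $1-(1-\frac1{6a})^b\ge1-e^{-1/6}$.
\end{itemize}
Together they make $I_P$ exposed. So $t\kappa/\sqrt\ell=O(\sqrt r+t^2\kappa)$. Since $t=c_0/\sqrt\ell$, a small enough $c_0$ lets us absorb the last term. Then $t\kappa=O(\sqrt{\ell r})$, and \eqref{eq:x} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a frame, take $V=\id$, and let $A=H-H_0^S$. Duhamel's formula gives $x\le t\|A\|_F$. For $W=e^{iH_0^St}e^{-iHt}$ it also gives $\|W-\id+itA\|_F\le\frac32t^2\|A\|_F$. Since $A$ is traceless, \eqref{eq:pauli} yields
\[
x^2\ge1-\E|\bra uW\ket u|^2\ge\tfrac23\|W-\tau(W)\id\|_F^2\ge\tfrac14t^2\|A\|_F^2
\]
for $t\le1/4$.

For the upper bound in \eqref{eq:main}, use the frame attaining \eqref{eq:dist}. Lemma~\ref{lem:mask} and Proposition~\ref{prop:mirror} give $p=O(\Delta^2+t^2\|A\|_F^2+t^2\kappa^2)$.

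For the lower bound, note that each of the three tests rejects with probability at most $3p$. Theorem~\ref{thm:rigid} supplies a frame with $\Delta^2=O(p)$. In this frame $r=O(p)$, by Lemma~\ref{lem:mask}. Proposition~\ref{prop:mirror} then gives $\|A\|_F^2+\kappa^2=O(\ell p/t^2)=O(\ell^2p)$.

Now restore $M$ and put $p_0=c\epsilon^2/(3\ell^2M^2)$. By \eqref{eq:main}, for a universal $c'>0$,
\begin{equation}\label{eq:gap}
\dist(\D)\le c'\epsilon/\ell\ \Rightarrow\ p\le p_0,\qquad\quad
\dist(\D)\ge\epsilon\ \Rightarrow\ p\ge3p_0 .
\end{equation}
Run $N=O(\ln(1/\delta)/p_0)$ rounds, and reject if more than $2p_0N$ of them reject. A Chernoff bound gives error at most $\delta$. Each round evolves for time at most $c_0/(M\sqrt\ell)$, which gives the bound on $T$.
\end{proof}

\section{Hamiltonian changepoint detection}

The bounds \eqref{eq:gap} concern a single round, so no frame has to be learned or kept fixed over time. We can therefore feed the verdicts directly to the CUSUM rule~\cite{Page,Lorden}. Let $x_i=1$ if round $i$ rejects and $x_i=0$ otherwise, and define
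\[
z_i=x_i\ln2-p_0,\qquad s_0=0,\quad s_i=(s_{i-1}+z_i)^+,\qquad N=\min\{i:s_i\ge h\}.
\]
The analysis is the standard martingale one, which allows dependence on the past.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
With no change, \eqref{eq:gap} gives $\E[e^{z_i}\mid\text{past}]\le e^{-p_0}(1+p_0)\le1$. Define the Shiryaev--Roberts statistic by $L_0=0$ and $L_i=(1+L_{i-1})e^{z_i}$. Then $L_i-i$ is a supermartingale, and $L_N\ge e^h$ when $N$ is finite. Optional stopping gives $\E\min(N,j)\ge e^h\Pr[N\le j]$ for all $j$. Hence $\E[N]\ge e^h$.

After a change, $\E[z_i\mid\text{past}]\ge(3\ln2-1)p_0\ge p_0$. For $\nu<j\le N$ we have $\sum_{i=\nu+1}^jz_i\le s_j\le h+\ln2$. Optional stopping bounds the conditional expected delay by $(h+\ln2)/p_0$. Multiplying by the evolution time per round gives the last claim.
\end{proof}

\section{Optimality}

\begin{proposition}\label{prop:limits}
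Let $\epsilon/M$ be below a small constant.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item A device with exact controls has $\dist(\D)=\Theta(\|H-H_0\|_F)$.
\item Certifying $H_0=MZ_1$ with error $\delta\le1/5$, using separate experiments with one evolution each, requires $\Omega(M^2\ln(1/\delta)/\epsilon^2)$ experiments. This holds even with trusted controls.
\item For this target, no experiment distinguishes a certain device with exact controls and $\|H-H_0\|_F=\epsilon$ from one with $H=H_0$ and control error $\Delta=O(\epsilon/M)$ in the frame $(\id,\emptyset)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The frame $(\id,\emptyset)$ gives the upper bound. For the lower bound, consider any frame. Since $\|H-H_0\|_F\le2M$, we may assume that $\Delta$ is small. Let $V_a$ be the part of $V$ with Pauli support $a$. Schur orthogonality gives
\[
\Delta_g^2=1-\sum_a3^{-|a|}\|V_a\|_F^4\ge\tfrac23\bigl(1-|\tau(V)|^2\bigr).
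\]
So $V$ is within $O(\Delta)$ of a phase, and then a small $\Delta_p$ forces $S=\emptyset$. Thus $\|H-H_0\|_F\le\|V^\dagger HV-H_0\|_F+O(M\Delta)$.

(b) We use an isospectral perturbation, as in~\cite{DOS}. Let $H=WH_0W^\dagger$, where $W=e^{-i\vartheta Y_1}$ and $2M\sin\vartheta=\epsilon$. Then $\|H-H_0\|_F=\epsilon$, while $\|e^{-iHs}-e^{-iH_0s}\|\le2\vartheta$ for all $s$. After $N$ adaptive experiments, the two transcript distributions have Bhattacharyya coefficient at least $(1-2\vartheta^2)^N$. Error $\delta$ requires this to be at most $2\sqrt\delta$.

(c) Conjugate every component of the device in (b) by $W^\dagger$.
\end{proof}

For evolution time we use~\cite[Result~2]{ELZ}, rescaled to norm bound $M$. It states that for $n\ge7$ and $\epsilon<M/8$, distinguishing $H=0$ from $\|H\|_F>\epsilon$ with constant success probability needs forward evolution time $\Omega(\min\{M/\epsilon^2,\,2^{n/2}/\epsilon\})$, even with arbitrary trusted control and ancillas. Together with (a), this shows that for $\epsilon\ge2^{-n/2}M$ and constant $\delta$, the time in Theorem~\ref{thm:main} is optimal in the worst case up to a factor $O(\ell^{3/2})$. For targets of bounded weight it is optimal up to a constant.

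Part (c) shows that the weight $M^2$ in \eqref{eq:dist} has the right order. A protocol that certifies the Hamiltonian to precision $\epsilon$ cannot tolerate all control errors of size much larger than $\epsilon/M$.

\appendix

\section{Guarantees for long programs}\label{app:programs}

Consider a program that prepares a uniformly random member $v$ of a fixed product basis, applies $L$ layers from $G$ interleaved with evolutions of total duration $T_0$, and measures in a product basis. Compile it with fresh random $h\in G$ at each use, as follows. Prepare $v$ by preparing $h^{-1}v$ and applying $h$. Apply a layer $g$ as $h$ followed by $gh^{-1}$. Mask the readout as in Algorithm~\ref{alg:round}, using a random order.

\begin{proposition}
If $\dist(\D)\le\epsilon$, then the joint law of the input and output of the compiled program is within total variation distance $O((L+1)\epsilon/M+T_0\epsilon)$ of the ideal law.
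\end{proposition}

\begin{proof}
Work in the best frame. From first to last, replace each operation by its ideal version in that frame. Conditional on all the $h$'s, the ideal state entering each gate or evolution has mean $\id/d$. By Lemma~\ref{lem:twirl}, each control operation therefore costs $O(\Delta)$. By Duhamel's formula, the evolutions cost at most $T_0\|V^\dagger HV-H_0^S\|_F$ in total.

The resulting experiment factors across $S$, and $\Theta$ commutes with $SU(2)$. So it has the statistics of the unmirrored program with Hamiltonian $H_S+H_{S^c}$. Restoring $H_\times$ costs at most $T_0\kappa_S$.
\end{proof}

\section{Classical certification complexity}\label{app:classical}

\begin{proposition}
Suppose $H_0$ has $\mathbf m\geq1$ Pauli terms and $\epsilon\le M$. Then $\textnormal{\textsc{SelfCert}}(\Omega(\epsilon^2/(\ell M)),\epsilon)$ can be solved in $O(\ell^2M^4\ln(1/\delta)/\epsilon^4)$ rounds, each using $O(n^2\mathbf m^2)$ arithmetic operations and square roots.
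\end{proposition}

\begin{proof}
Set $M=1$ and $t=c_1\epsilon/\sqrt\ell$, for a small constant $c_1$. In Algorithm~\ref{alg:basis}, replace $\phi_t$ by $\phi=\ket u-itH_0\ket u$, and take $\bar\rho\propto\kb u+H_0\kb uH_0$. Every vector that occurs is then a combination of $\mathbf m+1$ product vectors. So each $2\times2$ reduced matrix costs $O(n\mathbf m^2)$ operations. Only the branch that actually occurs needs to be computed.

We repeat the proof of Proposition~\ref{prop:mirror}. Equality of outcome probabilities now gives $\|\Gamma H_0\ket u\|\le1$, so $\|\Gamma\phi-\ket0\|\le t$ for every outcome. Also $\|\phi-\psi_t\|_\rms\le t\kappa+t^2$. Expanding the bilinear map around $(\ket0,\ket0)$ gives
\[
\|\mathcal F(\Gamma\phi,\tilde\Gamma\tilde\psi_t)-it\Lambda\Gamma H_\times\ket u\|_\rms=O(t^2),
\]
which replaces the use of \eqref{eq:bern}. The rest of that proof yields
\[
\sqrt r\le x+t\kappa+t^2,\qquad x+t\kappa=O\bigl(\sqrt\ell\,(\sqrt r+t^2)\bigr).
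\]
As in the proof of Theorem~\ref{thm:main}, it follows that
\[
\Omega\bigl(t\dist(\D)/\sqrt\ell\bigr)-O(t^2)\le\sqrt p\le O\bigl(\dist(\D)+t^2\bigr),
\]
with constants independent of $c_1$. For small $c_1$, the two cases of the problem are separated as in \eqref{eq:gap}, with $p_0=\Theta(\epsilon^4/\ell^2)$. A Chernoff bound completes the proof.
\end{proof}

\end{document}
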